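# MINIMAX RATES FOR DATA-CONSISTENT INVERSION FROM FINITELY MANY OBSERVATIONS AND MODEL EVALUATIONS

Claude

*Autonomous unpublished manuscript*

Data-consistent inversion pulls an observed probability measure back through a quantities of interest (QoI) map. We determine how accurately this solution can be recovered, in the Wasserstein metric, from $m$ observations and $N$ evaluations of a black-box map $Q:[0,1]^n\to\mathbb R^d$ in a Hölder ball of order $k>1$, where $n\ge2$ and $d\le n$. The initial density is Lipschitz and positive, the observed density is bounded and predictable, and the lower bounds require the constant defining the class to be sufficiently large. Nothing is assumed about the critical points of $Q$ or the smoothness of the observed and predicted densities. The answer is governed by the Morse–Sard number $s=n-d+1$. For $k>s$, the minimax risk is
$$m^{-1/2}+m^{-1/d}+m^{-(k-s+1)/(k+d-1)}+N^{-(k-s+1)/n}$$
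up to logarithmic factors. For $k=s$, it still decays polynomially. For $k<s$, it does not tend to zero, even if the observed measure is known. If the evaluation points are fixed in advance or sampled from the initial density, the exponent of $N$ drops to $(k-s)/n$ for $k>s$, and convergence is at best logarithmic for $k=s$.

**KEY WORDS:** *uncertainty quantification, stochastic inverse problem, data-consistent inversion, disintegration, minimax rate, Wasserstein metric, Morse–Sard theorem*

## 1. INTRODUCTION

Many problems in uncertainty quantification ask how the parameters of a model are distributed across a population, given measurements of the model outputs. In practice, one has finitely many measurements and can afford finitely many model runs. This paper determines how these two budgets limit the accuracy of the inferred distribution.

We work with data-consistent inversion (DCI) [3]. It reweights an initial density on the parameters by the ratio of two densities on the data space. The numerator is the observed density. The denominator is the predicted density, which is the push-forward of the initial density through the QoI map. The predicted density is not chosen by the user, and it can be discontinuous or unbounded at critical values, however smooth the map is.

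The available convergence rates are conditional on this density. Butler, Spence, Wildey, and Yen [5], whose paper is our starting point, bound the error in the solution by the errors in the estimated observed and predicted densities. For general integral probability metrics, they assume that conditional expectation along the contours of the map is a bounded operator between spaces of test functions. They also suggest that a low-dimensional data space mitigates the cost of a high-dimensional parameter space. Approximate maps are treated in [4,6] under hypotheses on the exact and approximate predicted densities. More recent work proves almost everywhere continuity of the solution density under rank and transversality conditions and analyzes an importance sampling estimator [22]. Continuity of the solution operator is studied in [19], and Wasserstein stability for invertible or linear maps in [16]. These results leave open which accuracy is attainable when only the smoothness of the model is known.

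We answer this question for QoI maps on a cube that lie in a Hölder ball of order $k$, with a Lipschitz positive initial density and a bounded predictable observed density. Theorem 5 shows that uniform convergence is possible exactly when $k\ge n-d+1$. Above this threshold, it identifies the minimax rate in both budgets up to logarithmic factors. Theorem 6 shows that sampling the model at points drawn from the initial density, as is customary in DCI, is polynomially suboptimal in the number of evaluations. At the threshold itself, adaptive evaluation turns an at best logarithmic rate into a polynomial one, although we do not determine the optimal exponent in that case. We know of no earlier minimax lower bound for DCI.

The threshold is that of Sard's theorem [1,21]. Its appearance through local polynomial approximation follows Yomdin [25,26], whose estimates control near-critical values. We need to control the conditional measures themselves, including their relative error where the predicted density is very small. The main tool, Theorem 1, does this. Its proof is a quantitative version of the trivialization by iterated discriminants and Whitney interpolation developed by Parusiński and Păunescu [18]. Holomorphic extension is used for related purposes in [2]. The estimator builds on multilevel Monte Carlo [13] with selective refinement [12,15]. The lower bounds combine the counterexamples to Sard's theorem in [14,24] with standard testing arguments [17,23].

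Section 2 sets up the problem. Section 3 treats stability with respect to the map, and Section 4 treats sampling error. Section 5 gives the minimax rates, Section 6 specializes them to a scalar QoI, and Section 7 concludes. The proofs are in the appendices.

## 2. DATA-CONSISTENT INVERSION

Throughout, $\Lambda=[0,1]^n$, $n\ge2$, $1\le d\le n$, and $k>1$ is real. We set
$$s=n-d+1,\qquad \kappa=k+d-1,\qquad \alpha=\frac{k-s+1}{n},\qquad \beta=\min\Big\{\frac12,\ \frac1d,\ \frac{k-s+1}{\kappa}\Big\}.$$
Note that $\kappa-n=k-s$. The class $\mathcal C^k(L)$ consists of the maps $Q:\Lambda\to\mathbb R^d$ whose derivatives up to order $\lceil k\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $k-\lceil k\rceil+1$ and constant $L$. We write $|A|$ for Lebesgue measure and $\xi(f)=\int f\,d\xi$.

### 2.1 The solution as a mixture of conditional measures

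**Assumption 1.** The initial density $\pi_{\rm init}$ is Lipschitz and strictly positive on $\Lambda$.

This assumption is in force throughout. Unless stated otherwise, positive constants $c$ and $C$ depend only on $n,d,k,L$, and $\pi_{\rm init}$.

For a Borel map $Q$, the disintegration theorem gives finite measures $\mu_q^Q$ on the contours $Q^{-1}(q)$, unique for a.e. $q$, with the following property. For bounded Borel $f$, the function $q\mapsto\mu^Q_q(f)$ is the density of the absolutely continuous part of the push-forward of $f\,d\lambda$. The restriction of $\mu_q^Q$ to a subset of $\Lambda$ depends only on the restriction of $Q$ to that subset. For polynomial maps we use the version given by the coarea formula.

**Definition 2.1.** The predicted density, the conditional measures, and the updated measure are
$$\pi_{\rm pred}(q)=\mu^Q_q(\pi_{\rm init}),\qquad K^Q_q=\frac{\pi_{\rm init}\,\mu^Q_q}{\pi_{\rm pred}(q)},\qquad \mathbb P_{\rm up}=\int K_q^Q\,\pi_{\rm obs}(q)\,dq,$$
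with $K_q^Q=0$ where $\pi_{\rm pred}(q)=0$.

When the predicted measure is absolutely continuous, $\mathbb P_{\rm up}$ has the usual density $\pi_{\rm init}\,\pi_{\rm obs}(Q)/\pi_{\rm pred}(Q)$.

**Assumption 2.** $Q\in\mathcal C^k(L)$, and a.e. we have $\pi_{\rm obs}\le L$ and $\pi_{\rm obs}\le L\pi_{\rm pred}$.

The last inequality is the predictability assumption of [3,5].

### 2.2 Finite data and the minimax risk

A *procedure* knows $k$, $L$, and $\pi_{\rm init}$. It receives independent samples $q_1,\dots,q_m$ from $\mathbb P_{\rm obs}$ and evaluates $Q$ exactly at no more than $N$ points. Each point may depend on the samples, on earlier evaluations, and on a random seed. The procedure returns a probability measure $\widehat{\mathbb P}$ on $\Lambda$. We always take $m,N\ge2$.

**Definition 2.2.** The minimax risk in the Wasserstein metric $W_1$ is
$$R(m,N)=\inf_{\rm procedures}\ \sup_{(Q,\pi_{\rm obs})}\ \mathbb E\,W_1(\widehat{\mathbb P},\mathbb P_{\rm up}),$$
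where the supremum is over pairs satisfying Assumption 2. We write $R_{\rm fix}$ if the evaluation points must be deterministic and fixed in advance. We write $R_{\rm iid}$ if they are drawn from $\mathbb P_{\rm init}$, independently of each other and of the data.

Let $\mathcal G_j$ be the partition of $\Lambda$ into dyadic cubes of side $2^{-j}$. For a signed measure $\xi$, let $\|\xi\|_j$ be the supremum of $\xi(f)$ over functions $f$ that are bounded by one and $2^j$-Lipschitz on each cube of $\mathcal G_j$. Then $\|\xi\|_0\le\|\xi\|_j\le|\xi|(\Lambda)$, and $\|\cdot\|_0$ is equivalent to $W_1$ on probability measures. An estimate may therefore be a signed measure: replacing it by a nearest probability measure at most doubles its error in $\|\cdot\|_0$.

## 3. STABILITY WITH RESPECT TO THE QOI MAP

### 3.1 Perturbations of a polynomial map

The following result holds uniformly over all polynomials of a given degree, however large or degenerate they are.

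**Theorem 1** (Perturbation of a Polynomial Map). *For each $\ell\geq1$ there is $C_0=C_0(n,d,\ell)$ with the following property. To each polynomial map $P:\mathbb R^n\to\mathbb R^d$ of degree at most $\ell$ one can associate a nonconstant polynomial $H$ on $\mathbb R^d$ of degree at most $C_0$, and weights $w(S)\ge0$ on the dyadic cubes, such that*
$$\sum_{S\in\mathcal G_i}w(S)\le C_0\,2^{id}\quad\text{for all } i. \tag{1}$$
*Let $\rho(q)$ be the distance from $q$ to the zero set of $H$ in $\mathbb C^d$. If $h>0$ and $Q\in C^1(\Lambda)$ satisfies $|Q-P|\le h$ and $\|DQ-DP\|\le h$ on $\Lambda$, then for a.e. $q$ with $\rho(q)\ge C_0h$,*
$$\|\mu^Q_q-\mu^P_q\|_0\le \frac{C_0h}{\rho(q)}\,\mu^Q_q(\Lambda),\qquad \mu_q^Q(S)\le w(S)\,\mu^Q_q(\Lambda)\ \text{ for all dyadic } S. \tag{2}$$

*Proof.* See APPENDIX A.2. □

### 3.2 An error indicator and Hölder stability

Let $Q\in\mathcal C^k(L)$. Fix interior nodes of $\Lambda$ that are unisolvent for polynomials of total degree $\lfloor k\rfloor$. On a dyadic cube $I$ of side $r$, let $P_I$ interpolate $Q$ at the rescaled nodes. This takes a bounded number of evaluations. By Taylor's theorem there is a constant $A$ such that
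$$\max\big\{|Q-P_I|,\ r\|DQ-DP_I\|\big\}\le h_I:=Ar^k\quad\text{on } I. \tag{3}$$
Let $\varepsilon_I\in[0,1]$ be the supremum over $I$ of the left side, divided by $h_I$. Let $\rho_I$ be the function from Theorem 1 for $P_I$, after $I$ is rescaled to $\Lambda$.

**Definition 3.1.** The error indicator is $\omega_I(q)=h_I/\rho_I(q)$ if $\operatorname{dist}(q,P_I(I))\le h_I$, and $\omega_I(q)=0$ otherwise.

The indicator is determined by the evaluations, whereas $\varepsilon_I$ is unknown. For a finite partition $\mathcal P$ of $\Lambda$ into dyadic cubes, let $K^{\mathcal P}_q$ be the conditional measures of the map that equals $P_I$ on each $I\in\mathcal P$.

**Theorem 2** (Error Indicator). *There is a constant $\eta_0\in(0,1/C_0]$ such that the following hold for all $Q\in\mathcal C^k(L)$.*

1. *If $I$ has side $r$, then $|\{\omega_I>\eta\}|\le Cr^\kappa/\eta$ for all $\eta>0$.*
2. *For a.e. $q$, if $\eta\le\eta_0$ and all $I\in\mathcal P$ have side at most $2^{-j}$ and satisfy $\varepsilon_I\omega_I(q)\le\eta$, then $\|K_q^{\mathcal P}-K^Q_q\|_j\le C\eta$.*
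3. *If $k>s$, then $\int\|K_q^{\mathcal G_j}-K_q^Q\|_0\,dq\le C(j+1)2^{-j(k-s)}$.*

*Proof.* See APPENDIX A.3. □

The proof uses the polynomials $P_I$ only through their degree and (3).

**Theorem 3** (Stability in the QoI Map). *Let $k>s$. If $Q,\widetilde Q\in\mathcal C^k(L)$ and $\|Q-\widetilde Q\|_\infty\le\epsilon\le1$, then*
$$\int_{\mathbb R^d}\|K_q^Q-K_q^{\widetilde Q}\|_0\,dq\le C\epsilon^{1-s/k}\log(2/\epsilon).$$
*If both maps satisfy Assumption 2 with the same observed density, the same bound holds for the $W_1$ distance between their updated measures. For sufficiently large $L$, the exponent $1-s/k$ cannot be increased in either bound.*

*Proof.* See APPENDIX A.4 for the bound and APPENDIX C.3 for its sharpness. □

## 4. CONVERGENCE WITH FINITELY MANY OBSERVATIONS

When $Q$ is known, no density needs to be estimated, since one can average the conditional measures at the observations:
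$$\overline{\mathbb P}_m=\frac1m\sum_{i=1}^mK^Q_{q_i}.$$

**Theorem 4** (Sampling Error). *If $k\ge s$ and Assumption 2 holds, then*
$$\mathbb E\,W_1(\overline{\mathbb P}_m,\mathbb P_{\rm up})\le Cm^{-\beta}\log^2m .$$

*Proof.* See APPENDIX B.1. □

The exponents $1/2$ and $1/d$ in $\beta$ are those of empirical measures on the data space [11]. The third exponent comes from near-critical values, where close observations can correspond to distant parameters.

## 5. MINIMAX RATES

There is a constant $L_0=L_0(n,d,k,\pi_{\rm init})$ such that the next two theorems hold for all $L\ge L_0$. Their upper bounds hold for every $L$.

**Theorem 5** (Minimax Risk of DCI).

1. *If $k>s$, then*
$$c\big(m^{-\beta}+N^{-\alpha}\big)\le R(m,N)\le C\big(m^{-\beta}\log^3m+N^{-\alpha}\log^{2\alpha+3}N\big).$$
2. *If $k=s$, then $R(m,N)\le C\big(m^{-1/n}\log^2m+N^{-c}\big)$.*
3. *If $k<s$, then $R(m,N)\ge c$ for all $m$ and $N$.*

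*Proof.* See APPENDICES B.2 and B.3 for the upper bounds, and C.2 and C.4 for the lower bounds. □

When $s\ge2$, the exponent of $N$ is therefore discontinuous in $k$. It tends to $1/n$ as $k\downarrow s$, and there is no convergence for $k<s$.

**Theorem 6** (Fixed and Randomly Sampled Evaluation Points). *If $k>s$, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that*
$$c\big(m^{-\beta}+N^{-(k-s)/n}\big)\le R_{\rm fix}(m,N),\qquad c_\epsilon\big(m^{-\beta}+N^{-(k-s)/n-\epsilon}\big)\le R_{\rm iid}(m,N),$$
*and both risks are at most $C\big(m^{-\beta}\log^2m+N^{-(k-s)/n}\log^CN\big)$. If $k=s$, both risks are at least $c(\log N)^{-s}$.*

*Proof.* See APPENDICES B.4 and C.3. □

**Remark 7.** *The lower bounds in $m$ hold when $Q$ is known. The other lower bounds hold when $\mathbb P_{\rm obs}$ is known to be uniform on $[0,1]^d$. All of them remain valid if the class is restricted to its $C^\infty$ members with absolutely continuous predicted measure; see APPENDIX C.5.*

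## 6. EXAMPLE: A SCALAR QOI

For $d=1$ the threshold is $k=n$, so a one-dimensional data space does not by itself remove the dependence on the number of parameters. The exponent of $m$ reaches $1/2$ exactly when $k\ge2n-2$. For $n=10$, Theorems 5 and 6 give the following exponents.

| $k$ | Observations | Adaptive evaluations | Fixed or sampled evaluations |
|---|---|---|---|
| 11 | 2/11 | 1/5 | 1/10 |
| 15 | 2/5 | 3/5 | 1/2 |
| 18 | 1/2 | 9/10 | 4/5 |

For $k=9$, no procedure converges uniformly, whichever density estimator or surrogate it uses.

## 7. CONCLUSIONS

Under Assumptions 1 and 2 with $L\ge L_0$, the data-consistent solution can be recovered uniformly from finite information exactly when $k\ge n-d+1$. Above this threshold we found the minimax exponents in both budgets. We also showed that choosing evaluation points adaptively, in response to the data, improves the exponent of $N$ by $1/n$.

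The exact logarithmic factors and the optimal exponent at $k=s$ remain open. Our procedures require $k$ and $L$, and we count only model evaluations. The indicator involves iterated discriminants whose degrees grow rapidly with $n$, so a practical method would need a cheaper substitute.

## APPENDIX A. PROOFS OF STABILITY RESULTS

In A.1 and A.2, constants and bounds on degrees depend only on $n,d,\ell$.

### APPENDIX A.1 Two lemmas on algebraic functions

Call a holomorphic function $g$ on a ball in $\mathbb C^d$ *tame* if $T(q,g(q))=0$ for a nonzero polynomial $T$ of bounded degree. By elimination, sums and products of boundedly many tame functions are tame. So is any holomorphic root of a nonzero polynomial of bounded degree with tame coefficients.

**Lemma A.1.** *If $g$ is tame and has no zero in the complex ball $B(q_0,\rho)$, then on $B(q_0,\rho/2)$,*
$$|\nabla g|\le C|g|/\rho,\qquad |g(q)/g(q_0)-1|\le C|q-q_0|/\rho .$$

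*Proof.* Fix $q\in B(q_0,\rho/2)$ and let $D=\deg T$. For a dense set of unit vectors $v$, the polynomial $(\tau,y)\mapsto T(q+\tau v,y)$ is nonzero. Suppose that $\tau\mapsto g(q+\tau v)$ is nonconstant. We may then divide out all factors of the form $y-y_0$, and we see that this function takes each value at most $D$ times.

By Bloch's theorem, the image of $\{|\tau|<\rho/2\}$ under $\log g(q+\tau v)$ contains a disc of radius $c\rho|\partial_vg(q)/g(q)|$. A disc of radius greater than $\pi D$ contains $D+1$ points congruent modulo $2\pi i$, so this radius is at most $\pi D$. This proves the first bound. Integrating $\nabla\log g$ gives the second. □

**Lemma A.2.** *Let $H$ be a nonzero polynomial of bounded degree on $\mathbb C^d$. The points of a real cube of side $r$ that lie within $\delta$ of a complex zero of $H$ form a set of measure at most $C\delta r^{d-1}$.*

*Proof.* Let $q$ be such a point with $H(q)\neq0$. For a small constant $c$, some derivative $g\not\equiv0$ of $H$, possibly $H$ itself, satisfies $|\partial_ig(q)|\ge(c/\delta)|g(q)|$ for some $i$. Otherwise every derivative of order $a$ would be at most $(c/\delta)^a|H(q)|$, and Taylor's formula would exclude a zero within distance $\delta$.

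On almost every line in direction $i$, the restriction of $g$ is a nonzero polynomial. The inequality can then hold only within $C\delta$ of one of its roots. Apply Fubini's theorem and sum over $g$ and $i$. □

### APPENDIX A.2 Proof of Theorem 1: Perturbation of a Polynomial Map

Suppose first that $DP$ has rank less than $d$ everywhere. Then $P(\Lambda)$ is a null semialgebraic set of bounded complexity, so it lies in the zero set of a nonzero polynomial $H$ of bounded degree. Both contour measures vanish when $\rho(q)>h$, and we take $w=0$.

Otherwise, permute the coordinates so that $\lambda=(x,z)\in\mathbb R^d\times\mathbb R^{p}$, with $p=n-d$, and $\Delta:=\det D_xP\not\equiv0$. Put $\Pi(x,z)=(P(x,z),z)$. If $p=0$, the variable $z$ is absent below.

**Step 1: a covering map.** Let $g$ be one of the polynomials $x_i$, $1-x_i$, or $\Delta$. A dimension count shows that any $n+1$ polynomials of bounded degree in $n$ variables satisfy a nontrivial algebraic relation of bounded degree. After dividing by a power of $g$, we obtain
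$$\sum_{a=0}^{l}T_{g,a}(\Pi)\,g^a=0,\qquad T_{g,0}\ne0,\quad T_{g,l}\ne0, \tag{A.1}$$
with real polynomials $T_{g,a}$. Here $l\ge1$ because the components of $\Pi$ are algebraically independent.

Let $G$ be the product of all the polynomials $T_{g,0}T_{g,l}$, and let $\Omega=\{G\ne0\}\subset\mathbb C^n$. By (A.1), each $g$ is nonzero on $\Pi^{-1}(\Omega)$ and bounded over compact subsets of $\Omega$. Hence $\Pi:\Pi^{-1}(\Omega)\to\Omega$ is a proper local biholomorphism, and therefore a finite covering.

**Step 2: the polynomial $H$.** Set $G_p=G$. Given a nonzero polynomial $G_i(q,z_1,\dots,z_i)$, let $W_i$ be the square-free part of $z_i(1-z_i)G_i$. Let $G_{i-1}$ be the product of the leading coefficient and the discriminant of $W_i$ with respect to $z_i$. This is again a nonzero real polynomial of bounded degree. Finally, let $H$ be $G_0$ times the first coordinate of $q$.

**Step 3: moving the coordinates $z$.** Fix a real $q_0$ with $\rho_0:=\rho(q_0)>0$. Let $U_i$ be the set of $z_{\le i}\in(0,1)^i$ such that $G_a(q_0,z_{\le a})\ne0$ for all $a\le i$. By induction and Fubini's theorem, $U_i$ has full measure.

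For $z_{\le i}\in U_i$, we construct a tame function $Z_i(q)=Z_i(q,z_{\le i})$ on a complex ball $B_i=B(q_0,c_i\rho_0)$ with two properties.

- (a) $Z_i(q_0)=z_i$, the function $Z_i$ is real for real $q$, and $Z_i(1-Z_i)G_i(q,Z_{\le i})\neq0$ on $B_i$.
- (b) For real $q\in B_i$, the map $z_i\mapsto Z_i$ extends to an increasing bi-Lipschitz bijection of $[0,1]$ with derivative $1+O(|q-q_0|/\rho_0)$.

The induction starts with $B_0=B(q_0,\rho_0)$, on which $G_0\neq0$. Fix $z_{<i}\in U_{i-1}$. Since $G_{i-1}(q,Z_{<i}(q))\ne0$ on $B_{i-1}$, the roots $\zeta_a(q)$ of $W_i(q,Z_{<i}(q),\cdot)$ are distinct tame functions there. Two of them are the constants $0$ and $1$. Write $\zeta_a^0=\zeta_a(q_0)$ and $\delta_a(q)=\zeta_a(q)-\zeta_a^0$. Lemma A.1, applied to $\zeta_a-\zeta_b$, gives on the half ball
$$|\delta_a(q)-\delta_b(q)|\le C\frac{|q-q_0|}{\rho_0}\,|\zeta^0_a-\zeta^0_b|. \tag{A.2}$$
For $y\in\mathbb C$, define the Whitney interpolation
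$$\Theta_q(y)=y+\sum_a\phi_a(y)\delta_a(q),\qquad \phi_a(y)=\frac{|y-\zeta_a^0|^{-2}}{\sum_b|y-\zeta_b^0|^{-2}},$$
extended continuously to the nodes. Then $\Theta_q(\zeta_a^0)=\zeta_a(q)$.

Let $\zeta_b^0$ be a node nearest to $y$, at distance $\varrho>0$. Then
$$|\nabla\phi_a|\le4\phi_a/\varrho,\qquad \phi_a\le\varrho^2|y-\zeta_a^0|^{-2},\qquad |\zeta_a^0-\zeta^0_b|\le2|y-\zeta_a^0|,$$
so $|\nabla\phi_a(y)|\,|\zeta_a^0-\zeta_b^0|\le8$. Since $\sum_a\nabla\phi_a=0$, (A.2) shows that $\Theta_q-\mathrm{id}$ has Lipschitz constant at most $C|q-q_0|/\rho_0$. Choose $c_i\le c_{i-1}/2$ so that this is at most $1/2$ on $B_i$.

It follows that $\Theta_q$ is injective on $\mathbb C$, so it maps non-roots to non-roots. Conjugation permutes the branches $\zeta_a$, so $\Theta_q$ preserves $\mathbb R$ when $q$ is real. It also fixes $0$ and $1$. Thus $Z_i(q)=\Theta_q(z_i)$ satisfies (a) and (b). The formula is symmetric in the roots, so $Z_i$ is continuous in $z_{\le i}\in U_i$.

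**Step 4: moving the contour.** Let
$$\Sigma=\{\lambda=(x,z)\in\Lambda:\ P(\lambda)=q_0,\ z\in U_p\}.$$
For $z\in U_p$, the map $q\mapsto(q,Z(q,z))$ sends the ball $B_p$ into $\Omega$. It has one holomorphic lift $X(\cdot,\lambda)$ through each point $\lambda\in\Pi^{-1}(q_0,z)$, and $P(X(q,\lambda))=q$.

By uniqueness of lifts, a lift that is real at one real $q$ is real at all real $q$. No coordinate of a lift takes the value $0$ or $1$. Hence, for real $q$, the map $X(q,\cdot)$ is a bijection from $\Pi^{-1}(q_0,z)\cap\Lambda$ onto $\Pi^{-1}(q,Z(q,z))\cap\Lambda$.

By (A.1), the coordinates of $X$ and the function $\Delta\circ X$ are tame, and they have no zeros. For $\lambda\in\Sigma$ and real $q$ with $|q-q_0|\le c\rho_0$, Lemma A.1 therefore gives
$$\|D_qX(q,\lambda)\|\le C/\rho_0,\qquad \Delta(X(q,\lambda))/\Delta(\lambda)=1+O(|q-q_0|/\rho_0). \tag{A.3}$$

Since $\Delta\neq0$ a.e., the push-forward of Lebesgue measure by $P$ is absolutely continuous, and the area formula gives
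$$\mu_q^P(f)=\int_{[0,1]^p}\ \sum_{\lambda\in\Pi^{-1}(q,z)\cap\Lambda}\frac{f(\lambda)}{|\Delta(\lambda)|}\,dz .$$
Let $\sigma$ be the measure on $\Sigma$ defined by this formula at $q_0$. Substitute $z\mapsto Z(q,z)$, one coordinate at a time. By (b) and (A.3),
$$\mu_q^P(f)=\int_\Sigma f(X(q,\lambda))\,\theta(q,\lambda)\,d\sigma(\lambda),\qquad \theta(q,\lambda)=1+O(|q-q_0|/\rho_0). \tag{A.4}$$
In particular $\sigma$ is finite, because $\int\mu_q^P(\Lambda)\,dq=1$.

**Step 5: the perturbation.** Put $E=Q-P$ and suppose that $\rho_0/h$ exceeds a large constant. On the real ball $B$ of radius $3h$ about $q_0$, define
$$\Psi_\lambda(q')=Q(X(q',\lambda))=q'+E(X(q',\lambda)).$$
Then $\|D\Psi_\lambda-\mathrm{Id}\|\le Ch/\rho_0\le1/2$. By the contraction principle, each $q$ with $|q-q_0|<h$ has exactly one preimage $q'=q'(q,\lambda)$ in $B$, and $|q'-q|\le h$.

Every parameter whose image under $Q$ lies within $h$ of $q_0$ belongs to $P^{-1}(B)$. Integrating (A.4) over $B$ and changing variables, we obtain for a.e. such $q$
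$$\mu_q^Q(f)=\int_\Sigma f(X(q',\lambda))\,\frac{\theta(q',\lambda)}{\det D\Psi_\lambda(q')}\,d\sigma(\lambda). \tag{A.5}$$
The weights in (A.4) and (A.5) are $1+O(h/\rho_0)$, and we may assume that they lie in $[1/2,2]$. Also $|X(q',\lambda)-X(q,\lambda)|\le Ch/\rho_0$. Letting $q_0$ range over the rational points proves the first bound in (2).

Now let $S$ be a dyadic cube with side $\epsilon$ and center $\lambda_S$, and let $3S$ be the concentric cube of side $3\epsilon$. Put $q_S=q-E(\lambda_S)$. If $X(q',\lambda)\in S$, then $|q'-q_S|\le\sqrt n\,h\epsilon$. Every $q''$ with $|q''-q_S|<h\epsilon$ lies in $B$, and (A.3) then gives $X(q'',\lambda)\in3S$. Comparing (A.4) and (A.5), we find for all these $q''$ that
$$\mu_q^Q(S)\le4\mu^P_{q''}(3S),\qquad \mu_{q''}^P(\Lambda)\le4\mu_q^Q(\Lambda).$$
The second bound in (2) therefore holds with
$$w(S)=16\operatorname*{ess\,sup}_{q:\ \mu_q^P(\Lambda)>0}\ \frac{\mu_q^P(3S)}{\mu_q^P(\Lambda)} .$$

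**Step 6: summing the weights.** We use two published results. The volume of the members of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameters and their logarithms [7]. It is thus definable in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal [10]. In an o-minimal structure, definable maps do not increase dimension, and the members of a definable family have a uniformly bounded number of connected components [9].

For $1\le i\le n$, let $Y_i(\lambda)=(P(\lambda),\lambda_1,\dots,\lambda_{i-1})$ and, for $\tau\in[0,1]$,
$$F_i(y,\tau)=\limsup_{\epsilon\downarrow0}\frac{|\{\lambda\in\Lambda:|Y_i(\lambda)-y|\le\epsilon,\ \lambda_i\le\tau\}|}{|\{\lambda\in\Lambda:|Y_i(\lambda)-y|\le\epsilon\}|},$$
with $0/0=1$. This function is nondecreasing in $\tau$. Let $\lambda$ be uniform on $\Lambda$. By the Besicovitch differentiation theorem, for almost every value $y$ of $Y_i(\lambda)$, the function $F_i(y,\cdot)$ agrees at all rational points with the conditional distribution function of $\lambda_i$.

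For $u\in(0,1)^n$, define the Rosenblatt map [20] recursively by
$$\Phi_i(q,u)=\inf\{\tau\in[0,1]:F_i(q,\Phi_1,\dots,\Phi_{i-1},\tau)\ge u_i\}.$$
For a.e. $q$ with $\mu_q^P(\Lambda)>0$, the map $\Phi(q,\cdot)$ pushes Lebesgue measure forward to $\mu_q^P/\mu_q^P(\Lambda)$. Moreover, $\Phi$ is definable jointly in $q$, $u$, and the coefficients of $P$. So the sets $\Gamma_u=\Phi(\mathbb R^d,u)\subset\Lambda$ belong to a single definable family and have dimension at most $d$.

Each $\Gamma_u$ meets at most $C2^{id}$ of the cubes $3S$, $S\in\mathcal G_i$. We recall the standard argument [26]. After a generic translation of the grid, $\Gamma_u$ misses all grid planes of codimension greater than $d$. If it meets a closed grid cube, take a face of least dimension that it meets. That face contains a whole connected component of the intersection of $\Gamma_u$ with the plane of the face. There are $O(2^{id})$ relevant planes, and each contributes boundedly many components.

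Finally, $w(S)\le16\,|\{u:\Gamma_u\cap3S\ne\emptyset\}|$. Summing over $S\in\mathcal G_i$ proves (1). □

### APPENDIX A.3 Proof of Theorem 2: Error Indicator

The support of $\omega_I$ has diameter at most $Cr$. Lemma A.2 with $\delta=h_I/\eta$ gives $|\{\omega_I>\eta\}|\le Cr^{d-1}r^k/\eta$, which is part 1.

For part 2, let $f$ be a test function for $\|\cdot\|_j$. After $I\in\mathcal P$ is rescaled to $\Lambda$, the function $f\pi_{\rm init}$ and its Lipschitz constant are bounded by $C$. We claim that
$$\big|\mu_q^Q(f\pi_{\rm init}1_I)-\mu_q^{P_I}(f\pi_{\rm init}1_I)\big|\le C\eta\,\mu_q^Q(I).$$
Both terms vanish if $\omega_I(q)=0$, and they coincide if $\varepsilon_I=0$. Otherwise, apply Theorem 1 with $h=\varepsilon_Ih_I$. There are countably many cubes, so the exceptional null set can be chosen once.

Sum over $I$ and use $\mu_q^Q(\Lambda)\le C\pi_{\rm pred}(q)$. The numerators of $K_q^Q(f)$ and $K_q^{\mathcal P}(f)$ differ by at most $C\eta\,\pi_{\rm pred}(q)$. Taking $f=1$ shows the same for the denominators. If $\eta_0$ is small, the denominators vanish together or are comparable, and part 2 follows.

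For part 3, let $\omega^*=\max_{I\in\mathcal G_j}\omega_I$ and $t=2^{-j(k-s)}$. Part 1 and the boundedness of the support of $\omega^*$ give $|\{\omega^*>\eta\}|\le C\min(1,t/\eta)$. By part 2, the integrand in part 3 is at most $C\min(1,\omega^*)$. Its integral is thus at most $C\int_0^1\min(1,t/\eta)\,d\eta\le C(j+1)t$. □

### APPENDIX A.4 Proof of Theorem 3: Stability in the QoI Map

Choose $j$ with $2^{-jk}\le\epsilon<2^{-(j-1)k}$. On each $I\in\mathcal G_j$, the interpolants of $Q$ and $\widetilde Q$ differ by at most $C\epsilon$, and their derivatives differ by at most $C2^j\epsilon$. After $A$ is enlarged, the interpolants of $Q$ therefore satisfy (3) for both maps. Apply Theorem 2(3) to each map and use the triangle inequality. The bound on the updated measures follows from $\pi_{\rm obs}\le L$. □

## APPENDIX B. PROOFS OF UPPER BOUNDS

Approximating a Lipschitz function by its values at the centers of successive dyadic cubes gives, for every signed measure $\xi$ and every $j$,
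$$\|\xi\|_0\le C\sum_{i=0}^j2^{-i}\sum_{S\in\mathcal G_i}|\xi(S)|+C2^{-j}\|\xi\|_j. \tag{B.1}$$

### APPENDIX B.1 Proof of Theorem 4: Sampling Error

Let $\nu=\mathbb P_{\rm obs}$, let $\nu_m$ be the empirical measure, and fix $i$. For $I\in\mathcal G_j$ with $j\le i$, let $A_I$ be the set of $q$ such that $\omega_{I'}(q)>\eta_0$ for every strict ancestor $I'$ of $I$ and, if $j<i$, also $\omega_I(q)\le\eta_0$. For each $S\in\mathcal G_i$, the sets $A_I$ with $I\supset S$ partition $\mathbb R^d$. Theorem 2(1), applied to the parent of $I$, gives $\nu(A_I)\le C2^{-j\kappa}$. This bound is trivial for $j=0$.

For $S\in\mathcal G_i$ with $S\subset I$, put $g_{I,S}(q)=K_q^Q(S)1_{A_I}(q)$. Theorem 1 and Assumption 1 give numbers $w_I(S)$ such that, a.e.,
$$g_{I,S}\le w_I(S),\qquad \sum_{S\subset I}w_I(S)\le C2^{(i-j)d}.$$
For $j=i$ we simply take $w_I(I)=1$. The variance of $g_{I,S}$ is at most $w_I(S)\nu(g_{I,S})$, and $\sum_S\nu(g_{I,S})\le\nu(A_I)$. By the Cauchy–Schwarz inequality and $\beta\le1/2$,
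$$\sum_{S\subset I}\mathbb E|(\nu_m-\nu)(g_{I,S})|\le C\min\Big\{2^{-j\kappa},\ \Big(\frac{2^{(i-j)d}2^{-j\kappa}}{m}\Big)^{1/2}\Big\}\le C2^{-j\kappa(1-\beta)}2^{(i-j)d\beta}m^{-\beta}.$$
Summing over $I\in\mathcal G_j$ and $j\le i$ yields
$$2^{-i}\sum_{S\in\mathcal G_i}\mathbb E|(\overline{\mathbb P}_m-\mathbb P_{\rm up})(S)|\le Cm^{-\beta}\sum_{j=0}^i2^{-j(k-s+1-\kappa\beta)}\,2^{-(i-j)(1-d\beta)}.$$
By the definition of $\beta$, each term of the last sum is at most one. Apply (B.1) with $\lceil\log_2m\rceil$ levels. □

### APPENDIX B.2 Proof of Theorem 5(1): Upper Bound

**The estimator.** Fix $j\ge1$ and put $r=2^{-j}$ and $t=r^{k-s}$. Let $\mathcal P_0(q)=\mathcal G_j$. For $l\ge1$, obtain $\mathcal P_l(q)$ from $\mathcal G_j$ by repeatedly subdividing each cube with $\omega_I(q)>\eta_02^{-l}$. This partition refines $\mathcal P_{l-1}(q)$. For $q\sim\mathbb P_{\rm obs}$, Theorem 2(1) bounds the expected number of subdivisions by
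$$C\sum_{i\ge j}2^{in}2^{-i\kappa}2^l\le C2^lt. \tag{B.2}$$
In particular, the process terminates almost surely.

Write $K_l(q)=K_q^{\mathcal P_l(q)}$ and $D_l=K_l-K_{l-1}$. By Theorem 2(2), $\|K_l(q)-K_q^Q\|_j\le C2^{-l}$, a bound that is trivial for $l=0$. Hence $\|D_l\|_j\le C2^{-l}$. Also, $D_l(q)=0$ unless a subdivision occurs at level $l$, and by (B.2) this has probability at most $C2^lt$. Consequently,
$$\mathbb E\|D_l\|_j\le Ct,\qquad \mathbb E\|D_l\|_j^2\le C2^{-l}t. \tag{B.3}$$
Set $l_1=\lceil\log_2(1/(rt))\rceil\le Cj$ and $m_l=\min\{m,\lceil2^{-l}r^{-\kappa}\rceil\}$. The estimator is
$$\widehat\xi=\frac1m\sum_{a=1}^mK_0(q_a)+\sum_{l=1}^{l_1}\frac1{m_l}\sum_{a=1}^{m_l}D_l(q_a).$$

**Cost.** The initial grid takes $Cr^{-n}$ evaluations. For $l\le l_1$ we have $2^{-l}r^{-\kappa}\ge r^{1-n}/2\ge1$, so $m_l\le2^{1-l}r^{-\kappa}$. By (B.2) and $tr^{-\kappa}=r^{-n}$, the expected total number of evaluations is at most $Cjr^{-n}$.

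**Error.** Let $\xi_{l,b}=b^{-1}\sum_{a\le b}D_l(q_a)-\mathbb ED_l$. Then
$$\widehat\xi-\overline{\mathbb P}_m=\frac1m\sum_{a=1}^m\big(K_{l_1}(q_a)-K^Q_{q_a}\big)+\sum_{l:\ m_l<m}(\xi_{l,m_l}-\xi_{l,m}).$$
The first term has norm at most $C2^{-l_1}\le Crt$. In the remaining terms, the sample size $b$ is at least $2^{-l}r^{-\kappa}$. For $i\le j$ we have $\sum_{S\in\mathcal G_i}D_l(S)^2\le\|D_l\|_j^2$. The Cauchy–Schwarz inequality, (B.3), and $n\ge2$ then give
$$2^{-i}\,\mathbb E\sum_{S\in\mathcal G_i}|\xi_{l,b}(S)|\le C2^{-i}2^{in/2}(tr^\kappa)^{1/2}=Crt\,(2^ir)^{n/2-1}\le Crt.$$
Also $r\,\mathbb E\|\xi_{l,b}\|_j\le Crt$ by (B.3). So (B.1) gives $\mathbb E\|\xi_{l,b}\|_0\le Cjrt$. Together with Theorem 4, this proves
$$\mathbb E\|\widehat\xi-\mathbb P_{\rm up}\|_0\le C\big(m^{-\beta}\log^2m+j^2r^{k-s+1}\big). \tag{B.4}$$

**Enforcing the budget.** We may assume that $N$ is large. By discarding data, we may also assume that $m\le\lceil N^{\alpha/\beta}\rceil$. Split the data into $b=\lceil\log_2m\rceil$ batches of size $\lfloor m/b\rfloor$. Take the largest $j$ for which the above bound on the expected cost is at most $N/(2b)$. Then $r\le C(N^{-1}\log^2N)^{1/n}$.

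Run the estimator on each batch in turn, aborting any run that would need more than $N/b$ evaluations. Return the first completed estimate, or $\mathbb P_{\rm init}$ if there is none. The runs are independent, and each is aborted with probability at most $1/2$. The expected error is therefore at most twice the bound (B.4) for one batch, plus $C2^{-b}\le C/m$. This gives the stated bound. □

### APPENDIX B.3 Proof of Theorem 5(2): The Critical Case

Here $k=s\ge2$ is an integer, $\kappa=n$, and $\beta=1/n$. We first show that the interpolation error is small at most scales:
$$\frac1J\sum_{j=0}^{J-1}\sum_{I\in\mathcal G_j}\varepsilon_I|I|\le CJ^{-\gamma},\qquad \gamma=\frac1{3(n+2)},\quad J\ge2. \tag{B.5}$$
This is an estimate of Dorronsoro type [8], and we give a direct proof.

Let $g=D^kQ\in L^\infty$, let $\mathsf E_j$ denote averaging over the cubes of $\mathcal G_j$, and set $i=\lceil\log_2J\rceil$. For $I\in\mathcal G_j$, let $\delta_I^2$ be the mean of $|\mathsf E_{j+i}g-\mathsf E_jg|^2$ over $I$. Orthogonality of martingale differences gives
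$$\sum_j\sum_{I\in\mathcal G_j}\delta_I^2|I|\le Ci.$$

Rescale $I$ to $\Lambda$ and divide $Q$ by $2^{-jk}$. Subtract a polynomial of degree at most $k$ so that the remainder $v$ and all its derivatives up to order $k$ have mean zero. Let $u$ be a component of $D^{k-1}v$. It has mean zero, it is $C$-Lipschitz, and $\|\mathsf E_i\nabla u\|_{L^2}\le C\delta_I$.

Let $u_a$ be the average of $u$ over its last $n-a$ variables, and put $V_a=\int_0^{\lambda_a}(u_a-u_{a-1})\,d\lambda_a$. The vector field $V$ is bounded and $C$-Lipschitz, has zero normal component on $\partial\Lambda$, and satisfies $\operatorname{div}V=u$. Therefore
$$\int u^2=-\int(\mathsf E_i\nabla u)\cdot V-\int\nabla u\cdot(V-\mathsf E_iV)\le C(\delta_I+2^{-i}).$$
Since $u$ is bounded and Lipschitz, $\|u\|_\infty^{n+2}\le C\int u^2$. The lower derivatives of $v$ have mean zero and $k\ge2$, so $\|v\|_{C^1}\le C\|D^{k-1}v\|_\infty$. Interpolation reproduces polynomials of degree $k$, and hence
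$$\varepsilon_I\le C(\delta_I+2^{-i})^{1/(n+2)}.$$
Jensen's inequality now gives (B.5).

Set $J=\lceil N^{1/4}\rceil$ and $\eta=\eta_0J^{-\gamma/2}$, and draw $j$ uniformly from $\{0,\dots,J-1\}$. For each of the first $\min(m,J)$ observations $q$, start from $\Lambda$ and repeatedly subdivide each cube of side greater than $2^{-j}$ with $\omega_I(q)>\eta$. Return the average of the resulting measures $K_q^{\mathcal P}$.

By Theorem 2(2), $\|K_q^{\mathcal P}-K_q^Q\|_0\le C\eta$ unless $\varepsilon_I\omega_I(q)>\eta$ for some $I\in\mathcal G_j$. By Theorem 2(1) and (B.5), this exception has probability at most $CJ^{-\gamma}/\eta\le CJ^{-\gamma/2}$.

The expected cost is at most $CJ/\eta$ per observation, and so at most $CJ^3$ in total. We abort if the budget $N$ would be exceeded, which has probability at most $C/J$. Theorem 4 completes the proof. □

### APPENDIX B.4 Proof of Theorem 6: Upper Bounds

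Use the estimator $m^{-1}\sum_aK_{q_a}^{\mathcal G_j}$. By Theorems 2(3) and 4, its expected error is at most
$$Cm^{-\beta}\log^2m+C(j+1)2^{-j(k-s)}.$$
For fixed evaluation points, take $2^{jn}\asymp N$.

For sampled points, surround the reference nodes by small disjoint balls, so that any choice of one node in each ball gives (3) with a common constant. Take $2^{jn}\asymp N/\log N$ with a small implied constant. With probability at least $1-N^{-k}$, every rescaled ball in every cube contains a sample. On this event, interpolate at one sample from each ball. Otherwise return $\mathbb P_{\rm init}$. □

## APPENDIX C. PROOFS OF LOWER BOUNDS

### APPENDIX C.1 A family of staircase maps

Fix a power of two $M\ge1$ and an integer $J\ge1$. Put $r=2^{-J}/(8M)$ and
$$h=\begin{cases}c_0r^k,&k>s,\\ c_0(r/J)^s,&k=s,\\ c_0r^s,&k<s,\end{cases}$$
where $c_0\le1/2$ is a small constant. In this appendix, constants may depend on $M$ unless stated otherwise. They never depend on $J$.

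**The staircase.** For an integer $0\le a<2^J$ with binary expansion $a=\sum_la_l2^l$, set $\tau(a)=\sum_la_l2^{sl}$. A *flight* is a function of one variable with successive plateaus of length $r$ at the heights $h\tau(a)$, followed by a return to height zero. Each change of height $\delta$ is made by a rescaled copy of a fixed smooth step function, on an interval of length $\delta^{1/k}$.

If $2^l$ is the largest power of two dividing $a$, then $0<\tau(a)-\tau(a-1)\le2^{sl}$. The total length of the steps is therefore at most
$$h^{1/k}\sum_{l=0}^J2^{J-l}2^{sl/k}\le Cc_0^{1/k}$$
in all three cases. For small $c_0$, a flight fits into an interval of length $1/(4M)$.

Define $\varphi$ on $[0,1/4]$ by placing $M$ flights side by side, with $\varphi=0$ in between. On $[1/4,1/2]$, let $\varphi$ be a fixed smooth function that vanishes near the endpoints and whose range contains $[-1,1]$. Extend by $\varphi(1-x)=\varphi(x)$. By scaling, each step has bounded Hölder norm of order $k$, and its derivatives vanish at its endpoints. So the norm of $\varphi$ is bounded independently of $M$ and $J$.

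Write $\lambda=(x,y)\in[0,1]^s\times[0,1]^{d-1}$ and define
$$Q_0(x,y)=(F(x),y),\qquad F(x)=\sum_{i=1}^s2^{i-1}\varphi(x_i).$$
Let $B=2^{Js}$. By interleaving binary digits, each integer $0\le b<B$ has a unique representation $\sum_i2^{i-1}\tau(a^{(i)})$. Thus there are cubes $A_{b,1},\dots,A_{b,M}\subset[0,1/4]^s$ of side $r$ on which $F=hb$, one for each flight in the first coordinate. All these cubes have disjoint interiors. The total height $t:=Bh\le1/2$ satisfies
$$t\asymp r^{k-s}\ \ (k>s),\qquad t\asymp J^{-s}\ \ (k=s),\qquad t\asymp1\ \ (k<s).$$

**Predictability.** Let $p_0$ be the predicted density of $Q_0$. Restrict $x_2,\dots,x_s$ to the plateaus in $[0,1/4]$, which have total length $1/8$. As $x_1$ traverses $[1/4,1/2]$, the function $F$ covers $[0,1]$ with bounded slope. Hence $p_0\ge c$ on $[0,1]^d$, with $c$ independent of $M$ and $J$.

We will modify $Q_0$ only inside the blocks $A_{b,i}\times[0,1]^{d-1}$. Since $Q_0$ maps these blocks to a null set, each modification $Q$ has predicted density equal to $p_0$ plus the contributions of the blocks. If the modifications have bounded Hölder norm, then Assumption 2 holds for $L\ge L_0$ and every observed density on $[0,1]^d$ that is bounded by $2$.

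**A test function.** Let $g(\lambda)=\min\{1,\max\{0,2\lambda_1-1/2\}\}$. This function is $2$-Lipschitz and vanishes on the blocks. Reflection in $\lambda_1=1/2$ preserves $Q_0$ and exchanges $g$ and $1-g$. So $\mu_q^{Q_0}(g)=\mu_q^{Q_0}(\Lambda)/2$, and $\phi(q):=K_q^{Q_0}(g)\in[c,1]$ on $[0,1]^d$. For the uniform observed density and any modification $Q$,
$$\mathbb P_{\rm up}(g)=\int_{[0,1]^d}\phi\,\frac{p_0}{\pi_{\rm pred}}\,dq. \tag{C.1}$$

**Cells.** Let $j=(b,Y)$, where $Y$ ranges over the grid cubes of side $r$ in $[0,1]^{d-1}$. Define
$$I_{j,i}=A_{b,i}\times Y,\qquad V_j=(hb,hb+h)\times Y,\qquad v=|V_j|=hr^{d-1}.$$
There are $T\asymp r^{-n}$ indices $j$, and $Tv=t$.

Fix $\chi\in C_c^\infty((0,1)^n)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^n$. To *switch on* the cell $I_{j,i}$, add $hu_1\chi(u)$ to the first component of $Q_0$, where $u\in[0,1]^n$ is the rescaled coordinate on the cell. Since $h\le r^k$, any choice of switches gives a map of bounded Hölder norm.

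A cell that is off contributes nothing to the predicted density. A cell that is on contributes a function $a_{j,i}$ supported in $V_j$, with $\int a_{j,i}\le Cr^n$. Its *core*, where $u\in[1/4,3/4]^n$, is mapped affinely onto the concentric box of half the side lengths in $V_j$. The core alone contributes at least $cr^n/v$ on that box.

Call $j$ *light* if $\int_{V_j}p_0\le2/T$. At least half of the indices are light. For each light $j$, Markov's inequality gives a subset $V'_j$ of the concentric box such that
$$|V'_j|\ge cv,\qquad p_0+\sum_ia_{j,i}\le Cr^n/v\quad\text{on }V_j'. \tag{C.2}$$
Thus, for $q\in V_j'$, the core of each switched-on cell $I_{j,i}$ has conditional probability at least $c$.

### APPENDIX C.2 Proof of Theorem 5(1): Lower Bound

Take $M=1$, and let $f_j(\lambda)$ be the distance from $\lambda$ to the complement of $I_{j,1}$. If $j$ is light, its cell is on, and $\pi_{\rm obs}=1$ on $V_j$, then $\mathbb P_{\rm up}(f_j)\ge\delta:=crv$. If the cell is off or $\pi_{\rm obs}=0$ on $V_j$, then $\mathbb P_{\rm up}(f_j)=0$.

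We use independent uniform bits $\sigma_j\in\{0,1\}$ to choose between these alternatives for each light $j$. Let $\widehat\sigma_j$ be the indicator of $\widehat{\mathbb P}(f_j)>\delta/2$. Every sum $\sum_j\pm f_j$ is $1$-Lipschitz, so
$$W_1(\widehat{\mathbb P},\mathbb P_{\rm up})\ge\frac\delta2\,\#\{j\text{ light}:\widehat\sigma_j\ne\sigma_j\}. \tag{C.3}$$

**Evaluations.** Let $\pi_{\rm obs}$ be uniform, and switch on the light cell $j$ when $\sigma_j=1$. Choose the least $J$ with $T\ge4N$. At least $T/4$ light cells contain no evaluation point in their interior. Given the data, the seed, and all evaluations, their bits remain uniform. By (C.3), the risk is at least $cTrv=crt\ge cN^{-\alpha}$.

**Observations.** Switch on all light cells. Let $\pi_{\rm obs}=\sum_j\sigma_j1_{V_j}$ on $\{q\in[0,1]^d:q^{(1)}\le1/2\}$, where $q^{(1)}$ is the first coordinate. On the other half of $[0,1]^d$, let it be the constant that makes the total mass one.

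Choose the least $J$ with $mv\le1/2$. Flipping one bit changes the law of the data by at most $mv$ in total variation, defined as a supremum over events. So each bit is misidentified with probability at least $1/4$. The risk is at least $crt\ge cm^{-(k-s+1)/\kappa}$.

For the remaining two terms, let $Q$ be the projection onto the first $d$ coordinates. Repeat the last argument with grid cubes $V_j\subset[0,1/2]\times[0,1]^{d-1}$ of volume comparable to, and at most, $1/(2m)$. Use $f_j=\operatorname{dist}(Q(\cdot),V_j^c)$. This gives the lower bound $cm^{-1/d}$.

Finally, the two densities $1\pm cm^{-1/2}(2q^{(1)}-1)$ give laws of the data whose total variation distance is at most $1/2$. The means of $\lambda_1$ under their updated measures differ by a constant multiple of $m^{-1/2}$. This gives the lower bound $cm^{-1/2}$. □

### APPENDIX C.3 Proof of Theorem 6: Lower Bounds, and Sharpness in Theorem 3

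The bounds in $m$ follow from APPENDIX C.2. Let $k\ge s$ and let $\pi_{\rm obs}$ be uniform. For switches $\sigma_{j,i}\in\{0,1\}$, (C.1) shows that $\mathbb P_{\rm up}(g)$ is a constant plus $\sum_jY_j$, where
$$Y_j=\int_{V_j}\frac{\phi\,p_0}{p_0+\sum_i\sigma_{j,i}a_{j,i}}\,dq\in[0,v].$$

**Fixed points.** Take $M=1$ and the least $J$ with $T\ge4N$. Switch on all light cells that have no evaluation point in their interior. There are at least $T/4$ of them, and by (C.2) each lowers $\mathbb P_{\rm up}(g)$ by at least $cv$. The resulting map cannot be distinguished from $Q_0$, while the two updated measures are at distance at least $ct$. Hence $R_{\rm fix}\ge ct$, which is the claim for both $k>s$ and $k=s$.

The two maps differ by at most $h$, and $t\asymp h^{1-s/k}$ when $k>s$. This also proves the sharpness assertion in Theorem 3.

**Sampled points.** Take $M\ge2$. Under one prior, the vectors $(\sigma_{j,i})_{i\le M}$ for light $j$ are independent and uniform among vectors with even sum. Under the other, they are independent and uniform among vectors with odd sum. All other cells are off. The identity $(1+x)^{-1}=\int_0^\infty e^{-u(1+x)}du$ and (C.2) give, for light $j$,
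$$\mathbb E_{\rm even}Y_j-\mathbb E_{\rm odd}Y_j=2^{1-M}\int_{V_j}\phi\int_0^\infty e^{-u}\prod_{i=1}^M\big(1-e^{-ua_{j,i}/p_0}\big)\,du\,dq\ge cv.$$
So the two prior means of $\mathbb P_{\rm up}(g)$ differ by at least $ct$. Its standard deviation under either prior is at most $v\sqrt T=t/\sqrt T$.

Any $M-1$ switches with a common light index $j$ are independent and uniform under both priors. The evaluations therefore have the same law under both priors, unless the sampled points hit all $M$ cells of some index. That event has probability at most
$$T(CNr^n)^M\le CN^Mr^{n(M-1)}.$$
Choose $r^n\asymp N^{-M/(M-1)}$ with a small implied constant, so that this probability is at most $1/4$ and $T$ is large. By Chebyshev's inequality, under each prior $\mathbb P_{\rm up}(g)$ lies within a quarter of the gap from its mean with probability at least $7/8$. Testing between the priors gives $R_{\rm iid}\ge ct$.

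For $k>s$, take $M$ large in terms of $\epsilon$. For $k=s$, take $M=2$. □

### APPENDIX C.4 Proof of Theorem 5(3): Below the Threshold

Let $k<s$, take $M=1$, and let $\pi_{\rm obs}$ be uniform. Now $t$ is a constant. We choose, in this order, a number $\gamma\in(0,1/4]$, a power of two $D$, a power of two $G\ge D$, and $J$.

Divide $\{0,\dots,B-1\}$ into consecutive groups of size $G$, and let $\psi$ map each group into itself. Fix $\chi_\gamma\in C_c^\infty((0,1)^s)$ with values in $[0,1]$ that equals one on the core $[\gamma,1-\gamma]^s$. On $A_{b,1}$, with rescaled coordinate $u$, replace $F$ by
$$h\big[b+\chi_\gamma(u)\,(\psi(b)-b+u_1)\big].$$
The modification has Hölder norm at most $C_\gamma Ghr^{-k}$. This is at most one for large $J$, because $h=c_0r^s$ and $s>k$. On the core of $A_{b,1}$, the first component of $Q$ equals $h(\psi(b)+u_1)$.

Suppose that $\psi$ is a bijection. The cores then contribute at least $cr^s/h\ge c$ to $\pi_{\rm pred}$ on a subset of $[0,1]^d$ of measure at least $t/2$. By Markov's inequality, $p_0\le4/t$ on at least half of that subset. So (C.1) gives
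$$\mathbb P_{\rm up}(g)\le\int\phi\,dq-c_1,$$
where $c_1>0$ does not depend on $\gamma,D,G$, or $J$.

Suppose instead that $\psi$ is $D$-to-one onto its image. The cores then contribute only on a set of measure at most $t/D$. The rest of the blocks has initial probability at most $C\gamma$. Since $p_0\ge c$, (C.1) gives
$$\mathbb P_{\rm up}(g)\ge\int\phi\,dq-t/D-C\gamma.$$
Fix $\gamma$ and $D$ so that $t/D+C\gamma\le c_1/2$.

Consider two priors. Independently on each group, $\psi$ is either a uniformly random bijection or a uniformly random $D$-to-one map. An evaluation of $Q$ reveals at most one value of $\psi$. Under the second prior, suppose that the values seen so far are distinct. The value at a new argument then repeats an earlier one with probability at most $ND/(G-N)$. If it does not, it is uniform among the unseen values of its group, exactly as under the first prior.

For any adaptive procedure, the two laws of its output thus differ by at most $N^2D/(G-N)$ in total variation. This is at most $1/2$ for large $G$. Since $\mathbb P_{\rm up}(g)$ differs by at least $c_1/2$ between the two cases, $R(m,N)\ge c$. □

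### APPENDIX C.5 Proof of Remark 7

Only the assertion about absolute continuity remains. For given $m$ and $N$, each lower bound uses finitely many $C^\infty$ maps. The coordinate projection already has an absolutely continuous predicted measure.

For the other maps, add $\theta\lambda_1$ to the first component, with the same small $\theta$ for all of them. This does not change the information carried by an evaluation. For all but countably many $\theta$, the new maps have full rank a.e., so their predicted measures are absolutely continuous. The bounds on the Hölder norm and the lower bound $\pi_{\rm pred}\ge c$ on $[0,1]^d$ persist.

By Sard's theorem, the critical values of each original map form a compact null set. Away from this set, a partition of unity and a change of variables show that $q\mapsto\mu_q(f)$ converges locally in $L^1$ as $\theta\to0$, for every continuous $f$. Hence $K_q(f)$ converges in measure on $[0,1]^d$, and the updated measures converge in $W_1$. For sufficiently small $\theta$, each lower bound therefore survives with half its constant. □
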